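# Buy Experience to Check It: Near-Optimal Regret in Transaction-Based Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the transaction-based multi-agent multi-armed bandit (TMA²B) model of Gao et al., agents publish how often they pulled each arm in the last ω rounds and sell the corresponding rewards. The known regret bound is no smaller than that of a lone agent, and it contains the trading expenditure as an uncontrolled term. We give a policy whose regret, payments included, decreases with both the number of agents and the batch length. Sellers encode claims about their rewards in their published counts, and buyers purchase batches only to audit these claims. For N agents with budget B, price p, and A ≤ ω unit-cost arms with a common gap Δ, the coefficient of ln B drops from A/Δ to (A/N + p√(A/ω))/Δ, up to a logarithmic factor independent of B. Each agent also keeps the single-agent order of regret whatever the others do. We prove nearly matching gap-dependent and minimax lower bounds for all policies with such a safeguard.**

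***Index Terms*—Multi-agent bandits, budget constraint, experience trading, auditing, regret lower bound.**

## I. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner chooses repeatedly among arms with unknown reward distributions. When pulls are paid from a budget $B$, her regret grows as $\ln B$ [2], [3]. A group of $N$ learners can divide this regret by $N$ if they exchange free and truthful messages [4], [5].

Gao et al. [1] replace these messages by a market. In their TMA²B model, an agent may buy another agent's last $\omega$ observations at a posted price. Normalize the smallest arm cost to one. Let $\rho$ be the best reward-to-cost ratio, and let $\Delta_a$ be the ratio gap of arm $a$, whose cost is $c_a$. If an agent spends $B_1$ on pulls and $B_2$ on purchases, the bound in their Theorem 1 has order at least
$$\sum\nolimits_a \frac{c_a\Delta_a}{\Delta_{\min}^2}\ln B_1+\rho B_2 .$$
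It shows no gain from trading and leaves $B_2$ uncontrolled.

Two natural remedies fall short. The first is to pool purchased samples with one's own, as in [1] and in bandits with additional observations [6]. An arm with gap $\Delta$ requires order $\Delta^{-2}\ln B$ samples. Each costs $\Delta$ if pulled and order $p/\omega$ if bought, so pooling stops helping when $\Delta<p/\omega$. The second is to accept the conclusions of other agents, as cooperative algorithms do. The buyer's guarantee then depends on the sellers' honesty.

We instead use purchases as audits. Shifting a Bernoulli mean near $1/2$ by $\Delta$ moves the sum of $k$ rewards by about $\Delta\sqrt k$ standard deviations. A seller who wants to hide this shift must misreport a fraction of order $\Delta\sqrt k$ of her batches. When this fraction is small, about $\ln B/(\Delta\sqrt k)$ purchases expose her, whereas estimating the mean would take $\ln B/(\Delta^2k)$ purchases.

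Our contributions are the following.

1) We bound each agent's regret, including all payments, for arbitrary rewards in $[0,1]$ and heterogeneous costs and budgets (Theorem 1). The policy uses only the counts and purchases available in TMA²B.
2) The same policy is *safe*: its user has the single-agent order of regret even if all other agents collude against her.
3) We prove that its regret is optimal among safe policies, up to a logarithmic factor independent of $B$. Without purchases, no safe policy gains more than a constant factor from other agents (Theorem 2).
4) For unit costs, we determine the minimax regret of safe policies up to logarithmic factors. It is $\sqrt{AB/N}+p\sqrt{B/\omega}+p\sqrt{AB}/\omega$ (Corollary 1).

Table I summarizes the comparison. In comparisons and optimality claims, we regard the ratio of the largest to the smallest cost as a constant.

**TABLE I.** Order of the coefficient of $\ln B$ when all agents follow the policy, for unit costs, $A\le\omega$, and a small common gap $\Delta$. The last row omits factors logarithmic in $N\omega/\Delta$.

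| Approach | Coefficient | Relies on trust |
|---|---|---|
| Gao et al. [1] | $A/\Delta$, plus payments | no |
| Best single-agent policy [3] | $A/\Delta$ | no |
| Cooperative messages [4], [5] | $A/(N\Delta)$ | yes |
| This paper, audits switched off | $A/(N\Delta)$ | yes |
| This paper, upper and lower bound | $(A/N+p\sqrt{A/\omega})/\Delta$ | no |

Section II states the model. Section III presents and analyzes the policy, and Section IV proves the lower bounds. Section V discusses earlier work, and Section VI concludes.

## II. Preliminaries

### A. TMA²B Model

There are $A\ge2$ arms. Every pull of arm $a$ yields an independent reward in $[0,1]$ from a fixed distribution with unknown mean $r_a$. Its cost $c_a$ is known, with $\min_a c_a=1$ and $\max_a c_a=\kappa$.

We consider $N$ agents who enter together with known budgets $B_i\ge1$. An agent who enters alone may take $N=1$. Let $B=\max_iB_i$, and let $N_i$ be the number of agents whose budget is at least $B_i$. An agent leaves when she cannot afford her next pull.

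A *period* consists of $\omega\ge2$ arm-pulling rounds and one trading round. An agent's pulls and rewards in a period form her *batch*. In the trading round, a seller publishes the number of pulls of each arm in her batch, together with a price from her menu. Each agent may then buy one batch and learn its total reward on each arm. As in [1], counts and purchased totals are genuine, and prices lie in $(0,1)$. Let $p$ be the largest of the agents' lowest menu prices.

Agents who behave *arbitrarily* may know the instance, collude, choose any pulls and prices, or publish nothing. They cannot alter counts or totals, foresee rewards, or foresee another agent's private random draws.

### B. Problem Formalization

Let $\rho=\max_a r_a/c_a$ be attained by $a^*$, and put $\Delta_a=\rho-r_a/c_a$. Following [1], the regret $R_i$ is $\rho B_i$ minus the expected reward from agent $i$'s pulls. Sales revenue is not credited. If she pulls arm $a$ a total of $n_{i,a}$ times, then
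$$R_i=\mathbb E\Big[\sum\nolimits_a c_a\Delta_an_{i,a}+\rho\,(\text{payments}+\text{unspent budget})\Big].\tag{1}$$
The quantity inside the expectation lies in $[0,B]$.

Gap-dependent statements assume that $a^*$ is unique, and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. We write $\lesssim$ for inequality up to an absolute constant. Table II lists the quantities in our bounds.

**TABLE II.** Main notation.

| Symbol | Definition |
|---|---|
| $\gamma$ | $\rho p$, the price in units of reward |
| $G,\ H$ | $\sum_{a\ne a^*}\Delta_a^{-1}$ and $\sum_{a\ne a^*}\Delta_a^{-2}$ |
| $\Psi(x)$ | $G/\omega+\min\{H/\omega,\ x\sqrt{H/\omega}\}$ |
| $\Lambda,\ \lambda$ | $2\ln(ANB)$ and $\ln(N\omega/\Delta_{\min})$ |
| $T$ | $AN\omega^3\Lambda$ |

## III. Solution to TMA²B

### A. Arm-pulling Stage

The agents run phased elimination [7], with accuracy $\varepsilon=\varepsilon_\ell=2^{-\ell-1}$ in phase $\ell\ge1$. The *state* consists of an active set $S$ of size $K$ and estimates $m_a\in[0,1]$ for $a\in S$. It depends only on published counts. Initially all arms are active and $m_a=1/2$.

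A phase begins only if $K\ge2$. With a sufficiently large absolute constant $C_0$, set
$$g=\min\{K-1,\lfloor\omega/2\rfloor\},\quad J=\lceil K/g\rceil,\quad k=\lfloor\omega/g\rfloor-1,\quad \sigma=\max\{\varepsilon,k^{-1/2}\},$$
$$M=\Big\lceil C_0\Big(1+\frac{\Lambda}{k\varepsilon^2}\Big)\Big\rceil,\qquad z=\min\Big\{\lceil1/\sigma\rceil,\ 2+\big\lceil\sqrt{\ln(16\sigma/\varepsilon)}\big\rceil\Big\}.$$
Split $S$ into $J$ groups of at most $g$ arms.

We next define a grid. For $u=1,\dots,z$, *ring* $u$ consists of $[(u-1)\sigma,u\sigma]$ and its reflection about zero. Divide each of these two intervals into $\lceil M/u^2\rceil$ equal cells. This gives points $-z\sigma=x_0<\dots<x_d=z\sigma$. A cell in ring $u$ has width $w_j=x_j-x_{j-1}\le\sigma u^2/M$. The definitions imply
$$z\sigma\le2,\qquad z^2\lesssim\sigma/\varepsilon,\qquad M\ge C_0(\sigma/\varepsilon)^2,\qquad 2M\le d\le4M+2z\le5M.\tag{2}$$

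A *probe* is a task for one agent in one period. It specifies a group, an index $j\in\{1,\dots,d\}$, and a type, upper or lower. The phase has $P=2Jd$ probes.

To perform a probe, the agent pulls each arm $a$ of the group $k$ times and computes its average reward $X$. The probe's *statement* about $a$ is
$$X\le m_a+x_j\quad\text{(upper probe)},\qquad X>m_a+x_j\quad\text{(lower probe)}.$$
If the statement is false, she pulls $a$ once more. She fills the rest of the period with an active arm outside the group. This is possible because $g(k+1)\le\omega$ and $g<K$.

The probe *asserts* its statement about $a$ if the published count of $a$ is exactly $k$. Anyone can read an assertion, and a buyer can check it, because the purchased total is then $kX$.

After the last probe, the agents compute, for each $a\in S$,
$$U_a=m_a+x_0+\sum\nolimits_jw_j\,\mathbb I\{\text{upper probe }j\text{ does not assert its statement about }a\},$$
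$$L_a=m_a+x_0+\sum\nolimits_jw_j\,\mathbb I\{\text{lower probe }j\text{ asserts its statement about }a\}.$$
If $U_a-L_a>\varepsilon/2$ for some $a$, they raise an *alarm*. Otherwise each $m_a$ becomes the projection of $U_a$ onto $[0,1]$, and they remove every arm with
$$m_a/c_a<\max\nolimits_{b\in S}m_b/c_b-2\varepsilon.\tag{3}$$

### B. Experience-trading Stage

A probe with index $j$ has *audit probability*
$$q_j=\min\{1,\,4\Lambda w_j/\varepsilon\}.$$
Let $Q\le P$ be the sum of these probabilities over all probes of the phase.

The schedule must respect the budgets and the limit of one purchase per period. Agent $s$ is on the *roster* in periods $1,\dots,\tau_s$, where $\tau_s=\lfloor B_s/(\kappa\omega+1)\rfloor$. She can always afford these periods. Probes are handed to roster members in cyclic order, resuming where the previous period stopped. Within a period, assignment stops as soon as one of the following holds:

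- Every roster member has one probe.
- The phase has no probes left.
- The next probe would raise the period's total audit probability above one.

Thus at least one probe is assigned whenever the roster is nonempty.

Sellers post their lowest prices. After the counts are published, an auditing agent privately selects at most one of the period's probes, each with its audit probability. She buys the selected batch if another agent offers it, and she raises an alarm if it contains a false assertion.

Agent $i$ audits a phase if $B_i\varepsilon^2>K\Lambda$ holds in that phase and in all earlier ones. Once this condition fails, the remaining gaps are too small to justify further payments.

### C. Detailed Algorithm

Each agent also keeps a private copy of UCB1 [8]. It receives only the rewards of the pulls that it chooses, divided by their costs.

**Algorithm 1: Audited elimination for agent $i$**

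1. While she is on the roster, has raised no alarm, and $K\ge2$, repeat in each period:
   - Perform her assigned probe. If she has none, let UCB1 choose her $\omega$ pulls.
   - Publish her counts and lowest price. If she audits this phase, draw and check a probe.
   - If the phase is complete, test $U_a-L_a$, update the state by (3), and move to the next phase.
2. If she has raised an alarm, let UCB1 spend her remaining budget.
3. Otherwise *commit*: spend the remaining budget on one active arm.

### D. Theoretical Analysis

We first count probes and audits, then analyze the estimator, and then show that audits protect the state. Call a state with accuracy $\varepsilon$ *valid* if $a^*\in S$ and every $a\in S$ satisfies $|m_a-r_a|\le2\varepsilon$ and $\Delta_a\le8\varepsilon$. The initial state is valid.

**Lemma 1:** At most $\Lambda$ phases begin. In each of them, $q_j\le\omega^{3/2}\varepsilon$ for all $j$, and
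$$P\lesssim1+\frac{K\Lambda}{\omega\varepsilon^2},\qquad Q\lesssim\frac{K\Lambda}{\varepsilon},\qquad Q\lesssim1+\frac\Lambda\varepsilon\Big(\frac K\omega+z\sqrt{\frac K\omega}\Big).\tag{4}$$

*Proof:* We have $J\le2K/g$ and $k\ge\omega/(3g)$, so $J/k\le6K/\omega$. Either $g=K-1$ and $J=2$, or $g=\lfloor\omega/2\rfloor$ and $J\le6K/\omega$. The bound on $P\le10JM$ follows.

The widths sum to $2z\sigma$, so
$$Q\le16J\Lambda z\sigma/\varepsilon\le32J\Lambda/\varepsilon .$$
This proves the first bound on $Q$, and also the second when $g=\lfloor\omega/2\rfloor$. Suppose instead that $g=K-1$, so that $J=2$ and $1/k\le3K/\omega$. If $\sigma=k^{-1/2}$, the same display suffices. Otherwise $k\varepsilon^2\ge1$, and $Q\le P\lesssim1+\Lambda/(k\varepsilon^2)\le1+\Lambda/(\varepsilon\sqrt k)$.

By (2), $w_j\le\sigma z^2/M\le4\sqrt k/M$. Hence $q_j\le16k^{3/2}\varepsilon/C_0\le\omega^{3/2}\varepsilon$.

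Finally, at most $NB/\omega$ probes are ever assigned. A completed phase $\ell$ therefore satisfies $NB\ge\omega P\ge kM\ge4^{\ell+1}$. So at most $\max\{1,\log_4(NB)\}\le\Lambda$ phases begin. □

**Lemma 2:** Let $X_1,\dots,X_d$ be independent averages of $k$ rewards from an arm with mean $r$. Let $m\in[0,1]$ satisfy $|m-r|\le2\varepsilon$, and put
$$V=m+x_0+\sum\nolimits_jw_j\,\mathbb I\{X_j>m+x_j\}.$$
Then $\mathbb P(|V-r|>\varepsilon/4)\le2e^{-\Lambda}$.

*Proof:* *Case 1: $k\varepsilon^2\le\sqrt{C_0}$.* Let $X$ be one such average, and let $X^\circ$ be its projection onto $[m-z\sigma,m+z\sigma]$. If $z=\lceil1/\sigma\rceil$, then $X^\circ=X$. Otherwise Hoeffding's inequality and $k\sigma^2\ge1$ give
$$|\mathbb EX^\circ-r|\le\mathbb E\big(|X-r|-(z-2)\sigma\big)_+\le2\sigma\int_{z-2}^\infty e^{-2y^2}dy\le\varepsilon/16 .$$

We have $\mathbb EX^\circ=m+x_0+\int_{x_0}^{x_d}\mathbb P(X>m+x)\,dx$. If $X-m$ lies in ring $u$, then $u\le3+|X-r|/\sigma$. Since $\operatorname{Var}X\le\sigma^2/4$,
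$$0\le\mathbb EX^\circ-\mathbb EV\le\sum_jw_j\,\mathbb P(x_{j-1}<X-m\le x_j)\le\frac\sigma M\,\mathbb E\Big(3+\frac{|X-r|}\sigma\Big)^2\le\frac{13\varepsilon}{C_0}.$$

A threshold $m+x_j$ from ring $u$ is at distance at least $(u-3)\sigma$ from $r$. Its indicator thus has variance at most $e^{-2(u-3)_+^2}$, and
$$\operatorname{Var}V\le\sum\nolimits_u 2\sigma\cdot\frac{\sigma u^2}M\,e^{-2(u-3)_+^2}\lesssim\frac{\sigma^2}M .$$
In this case $\Lambda/M\le k\varepsilon^2/C_0\le(\varepsilon/\sigma)^2/\sqrt{C_0}$. By Bernstein's inequality and (2), with probability at least $1-2e^{-\Lambda}$,
$$|V-\mathbb EV|\lesssim\sigma\sqrt{\Lambda/M}+\sigma z^2\Lambda/M\lesssim\varepsilon\,C_0^{-1/4}.$$
The implied constants here do not depend on $C_0$, so the claim follows for large $C_0$.

*Case 2: $k\varepsilon^2>\sqrt{C_0}$.* Now $\sigma=\varepsilon$, $z=4$, and every width is at most $w=16\varepsilon/M$. Replacing each $X_j$ by $r$ in $V$ gives a number within $w$ of $r$. The thresholds within $\varepsilon/16$ of $r$ have total weight at most $\varepsilon/8+w$. At any other threshold, the replacement changes the indicator with probability at most $e^{-k\varepsilon^2/128}$.

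If fewer than $M/256$ of these other indicators change, then $|V-r|\le2w+\varepsilon/8+\varepsilon/16\le\varepsilon/4$. By a union bound over subsets, the opposite event has probability at most
$$2^{5M}e^{-Mk\varepsilon^2/2^{15}}\le e^{-Mk\varepsilon^2/2^{16}}\le e^{-\Lambda}$$
for large $C_0$. □

**Lemma 3:** Condition on a history in which a phase begins in a valid state and agent $i$ follows Algorithm 1. Each of the following events has probability at most $5Ae^{-\Lambda}$.

(a) If she audits the phase and the others behave arbitrarily: she completes it without an alarm and the next state is invalid.

(b) If all agents follow Algorithm 1 and none has raised an alarm: the phase produces an alarm or an invalid state.

*Proof:* For each probe and arm, draw the rewards in advance and reveal them only when pulled. Define $X$ as the average of the first $k$, whether or not the seller makes $k$ pulls. These averages are independent. Let $V_a^+$ and $V_a^-$ be the statistics of Lemma 2 formed from the upper and lower probes. Except with probability $4Ae^{-\Lambda}$, both are within $\varepsilon/4$ of $r_a$ for every active $a$.

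(a) Let $F_a$ be the total weight $\sum w_j$ of the false assertions about $a$. Then $U_a\ge V_a^+-F_a$ and $L_a\le V_a^-+F_a$.

Suppose a period adds weight $f$ to $F_a$. The audit is drawn after the counts are fixed, so it misses all the offending probes with probability $1-\sum q_j\le e^{-4\Lambda f/\varepsilon}$. This also holds if one of these $q_j$ equals one, since the probability is then zero. Thus $\mathbb I\{\text{no alarm so far}\}\,e^{4\Lambda F_a/\varepsilon}$ is a supermartingale over her periods in the phase. By Markov's inequality, she finishes with no alarm and $F_a>\varepsilon/4$ with probability at most $e^{-\Lambda}$.

Outside these events, the absence of an alarm implies
$$r_a-\varepsilon/2\le U_a\le L_a+\varepsilon/2\le r_a+\varepsilon .$$
Every new ratio $m_a/c_a$ is then accurate to $\varepsilon$. Rule (3) keeps $a^*$ and leaves only arms with $\Delta_a\le4\varepsilon$. The next accuracy is $\varepsilon/2$, so the next state is valid.

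(b) No assertion is false, and $U_a=V_a^+$ and $L_a=V_a^-$. Hence $U_a-L_a\le\varepsilon/2$, no alarm is raised, and validity follows as above. □

**Theorem 1:** Let agent $i$ follow Algorithm 1.

(a) However the other agents behave,
$$R_i\lesssim\kappa\Big(\omega+\min\big\{G\Lambda,\sqrt{AB_i\Lambda}\big\}\Big).$$

(b) If all agents follow Algorithm 1 and $B_i\ge C_1\kappa T$ for a large absolute constant $C_1$, then
$$R_i\lesssim\Big(\frac{\kappa G}{N_i}+\gamma\,\Psi(\lambda)\Big)\Lambda+\kappa\big(\omega+\min\{G\ln T,\,T\}\big),\tag{5}$$
$$R_i\lesssim\kappa\sqrt{\frac{AB_i\Lambda}{N_i}}+\gamma\Lambda^2\Big(\sqrt{\frac{B_i}\omega}+\frac{\sqrt{AB_i}}\omega\Big)+\kappa T.\tag{6}$$
An agent who skips all audits pays nothing and obtains (5) and (6) with $\gamma=0$, but gives up (a).

*Proof:* Put $N'=1$ in (a) and $N'=N_i$ in (b). In (a), call a state *tracked* if agent $i$ reaches it through audited phases only. In (b), every state she reaches is tracked. By Lemmas 1 and 3, except with probability $5A\Lambda e^{-\Lambda}$, all tracked states are valid and, in (b), no alarm occurs. The exceptional event contributes $O(1)$ to (1), and the unspent budget contributes at most $\kappa$.

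Off this event, we bound the remaining loss by nonnegative quantities, whose expectations we then take without conditioning. Sums over $\ell$ range over phases that begin in a valid tracked state.

*Step 1: Sums over phases.* Such a phase has at least $K_\ell/2$ active arms other than $a^*$, each with $\Delta_a\le8\varepsilon_\ell$. Summing geometric series gives
$$\sum\nolimits_\ell K_\ell/\varepsilon_\ell\lesssim G,\qquad\sum\nolimits_\ell K_\ell/\varepsilon_\ell^2\lesssim H.\tag{7}$$
Since $\varepsilon_\ell\ge\Delta_{\min}/8$, there are $O(\min\{\lambda,G,\Lambda\})$ such phases, and $z_\ell\lesssim\sqrt\lambda$.

*Step 2: Probes and commitment.* Define
$$\Gamma_\ell=\kappa\Big(\omega\varepsilon_\ell+\frac{K_\ell\Lambda}{N'\varepsilon_\ell}\Big).$$
While $i$ is on the roster, so are all $N_i$ agents with budget at least $B_i$. Cyclic assignment therefore gives her at most $1+P_\ell/N'$ probes in phase $\ell$. Each pull in them loses at most $8\kappa\varepsilon_\ell$, so by (4) these probes lose $O(\Gamma_\ell)$.

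Call a period *idle* if she is on the roster but has no probe. Apart from the last period of a phase, this happens only when the audit limit stops the assignment. The period's audit probabilities and that of the next probe then sum to more than one. Hence a phase has at most $2Q_\ell$ such periods, and none if all $q_j\le1/N$. By Lemma 1, the number of idle periods is at most
$$\Lambda+\sum\nolimits_{\ell:\ \varepsilon_\ell>1/(N\omega^{3/2})}O(A\Lambda/\varepsilon_\ell)\lesssim T/\omega.\tag{8}$$

Committing in a valid state with $K=1$ loses nothing. Suppose she commits during a tracked phase $\ell$, at the end of period $\tau_i$. In (a), $\tau_i\le\sum_{\ell'\le\ell}P_{\ell'}$. In (b), $\tau_i\le\sum_{\ell'\le\ell}(1+P_{\ell'}/N_i)+O(T/\omega)$. We have $B_i\le2\kappa\omega(\tau_i+1)$, and in (b) the term in $T$ is absorbed because $B_i\ge C_1\kappa T$. In both cases,
$$B_i\lesssim\sum\nolimits_{\ell'\le\ell}\Gamma_{\ell'}/\varepsilon_{\ell'} .$$
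So commitment loses at most $8\varepsilon_\ell B_i\lesssim\sum_{\ell'\le\ell}\Gamma_{\ell'}$. By (7), these probes and the commitment together lose $O(\kappa\omega+\kappa G\Lambda/N')$.

For a gap-free bound, put $\varepsilon^\circ=\sqrt{A\Lambda/(N'B_i)}$. The terms $\Gamma_\ell$ with $\varepsilon_\ell>\varepsilon^\circ$ sum to $O(\kappa\omega+\kappa\sqrt{AB_i\Lambda/N'})$. Once a valid phase with $\varepsilon_\ell\le\varepsilon^\circ$ begins, all later pulls outside UCB1 lie in its active set. Together they lose at most $8\varepsilon^\circ B_i$.

In (a), it remains to cover the first unaudited phase and everything after it. That phase is tracked and has $B_i\varepsilon^2\le K\Lambda$. From its start, the pulls outside UCB1 lose at most
$$8\varepsilon B_i\le8\min\{K\Lambda/\varepsilon,\sqrt{AB_i\Lambda}\}\lesssim\min\{G\Lambda,\sqrt{AB_i\Lambda}\}.$$

*Step 3: UCB1.* In its first $t$ pulls, UCB1 selects an arm with gap $\Delta_a>0$ at most $8\Delta_a^{-2}\ln t+1+\pi^2/3$ times in expectation [8]. In (a), take $t=\lfloor B_i\rfloor$. The expected loss is $O(\kappa G\Lambda)$. Treating gaps below $\sqrt{A\Lambda/B_i}$ separately also gives $O(\kappa\sqrt{AB_i\Lambda})$. In (b), UCB1 runs only in idle periods. By (8) we may take $t=O(T)$, and the loss is $O(\kappa\min\{G\ln T,T\})$.

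*Step 4: Payments.* Given the history at the start of an audited phase, she makes at most $Q_\ell$ purchases in it in expectation.

In (a), each purchase loses less than one, and $Q_\ell\lesssim K_\ell\Lambda/\varepsilon_\ell\le\min\{A\Lambda/\varepsilon_\ell,B_i\varepsilon_\ell\}$. The sum is $O(G\Lambda)$ by (7), and $O(\sqrt{AB_i\Lambda})$ by splitting at $\varepsilon^\circ$.

In (b), each purchase loses at most $\gamma$. Step 1 and the Cauchy–Schwarz inequality give $\sum_\ell z_\ell\sqrt{K_\ell}/\varepsilon_\ell\lesssim\lambda\sqrt H$. Using $Q_\ell\le P_\ell$, (4) and (7),
$$\sum\nolimits_\ell Q_\ell\lesssim\min\{G,\Lambda\}+\Lambda\min\Big\{\frac H\omega,\ \frac G\omega+\lambda\sqrt{\frac H\omega}\Big\}.$$
This proves (5). An audited phase also has $1/\varepsilon<\sqrt{B_i/(K\Lambda)}$, and hence $z\lesssim\sqrt\Lambda$. Then (4) gives $Q_\ell\lesssim1+\Lambda(\sqrt{B_i/\omega}+\sqrt{AB_i}/\omega)$. Summing over at most $\Lambda$ phases proves (6).

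Her own audits enter the proof of (b) only in Step 4, which gives the last claim. □

For a fixed instance, the last term of (5) is $O(\ln\ln B)$. The coefficient of $\ln B$ thus consists of an exploration cost shared by $N_i$ agents and an auditing cost that vanishes as batches become longer or cheaper.

## IV. Lower Bounds

### A. Setting

Let all agents have budget $B$ and a common menu with lowest price $p$. Fix any policies, which may use private or shared random seeds, and fix an agent $i$.

Let $\nu$ be a Bernoulli instance with a unique optimal arm. For $a\ne a^*$, obtain $\nu^a$ by raising $r_a$ to $r_a+2c_a\Delta_a$. Assume that all means in these instances lie in $[1/4,3/4]$. We use two regret quantities:

- $R=\max_sR_s$ is the largest regret on $\nu$ when everyone follows her policy.
- $\bar R$ is an upper bound on agent $i$'s regret on $\nu$ and on every $\nu^a$, under arbitrary behavior of the others.

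Assume $\Delta_{\min}B\ge64\bar R$, and put $\chi=\ln(\Delta_{\min}B/\bar R)$. In this section, implied constants may depend on $\kappa$. The symbols $\mathbb P$ and $\mathbb E$ refer to the run on $\nu$ in which all agents follow their policies.

### B. Results

We construct sellers who face $\nu^a$ but appear to face $\nu$. They must do so online, because a policy may choose its pulls from rewards seen earlier in the same batch.

Given the seeds and the past, a policy's next batch is described by a finite binary tree. A node $v$ is a string of rewards and determines the next arm. Let $\mu(v)$ and $\mu'(v)$ be its probabilities under $\nu$ and $\nu^a$, and let $\mathcal L(v)=\ln(\mu(v)/\mu'(v))$. For a leaf $y$, define
$$D(y)=\max\nolimits_{v\preceq y}\big(\mathcal L(y)-\mathcal L(v)\big),$$
where $v$ ranges over the prefixes of $y$, including the root and $y$.

**Lemma 4:** On $\nu^a$, a seller can generate a fictitious batch while really pulling the arms it prescribes, so that the batch equals $y$ with probability $\mu(y)$. With probability $\mu(y)e^{-D(y)}$, it equals $y$ and was copied entirely from her real rewards.

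*Proof:* Put $\theta(v)=\min_{u\preceq v}e^{\mathcal L(u)}$ and $f(v)=\mu'(v)\theta(v)\le\mu(v)$.

The seller starts at the root in *copying* mode. At $v$ she pulls the prescribed arm, and the real reward points to a child $v'$. She moves there with probability $\theta(v')/\theta(v)$. Otherwise she switches to *inventing* mode for this step and the rest of the batch. In that mode she still makes the prescribed pulls, but ignores their rewards and chooses each child $v'$ with probability proportional to $\mu(v')-f(v')$.

She reaches $v$ in copying mode with probability $f(v)$. Suppose inductively that she reaches $v$ with total probability $\mu(v)$. She then leaves $v$ by invention with probability
$$\mu(v)-\sum\nolimits_{v'}f(v')=\sum\nolimits_{v'}\big(\mu(v')-f(v')\big).$$
So she reaches each child $v'$ with total probability $\mu(v')$. Finally, $f(y)=\mu(y)e^{-D(y)}$. □

For a batch, let $n_a$ be its number of pulls of $a$. Let $W_a$ be the largest absolute partial sum of those $n_a$ rewards, each centered at $r_a$.

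**Lemma 5:** For every $a\ne a^*$,
$$\chi\lesssim\Delta_a^2\,\mathbb En_{i,a}+\mathbb E\sum_{\text{batches bought by }i}\big(\Delta_a^2n_a+\Delta_aW_a\big),\tag{9}$$
$$\chi\lesssim\Delta_a^2\sum\nolimits_s\mathbb En_{s,a}.\tag{10}$$

*Proof:* On $\nu^a$, let all agents other than $i$ apply Lemma 4 in every period, with independent coins. They feed the fictitious batches to their policies, also when buying from one another. Let $\mathbb P'$ be the resulting law.

Fix the seeds and a complete list $\mathbf y$ of batches from a run on $\nu$. These determine all counts, prices and purchases. Consider the event that the run under $\mathbb P'$ produces $\mathbf y$, with real batches for $i$ and fictitious ones for the others, and that every batch bought by $i$ was copied. On this event her observations agree with those in the run on $\nu$. Multiplying over periods and agents, Lemma 4 shows that the event has probability $\mathbb P(\mathbf y)e^{-Z(\mathbf y)}$, where
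$$Z=\sum_{\text{batches }y\text{ of }i}\mathcal L(y)+\sum_{\text{batches }y\text{ bought by }i}D(y).$$

After averaging over seeds, $\mathbb P'(E)\ge\mathbb E[\mathbb I_Ee^{-Z}]$ for every event $E$ determined by her actions. Jensen's inequality gives $\mathbb P(E)\ln\frac{\mathbb P(E)}{\mathbb P'(E)}\le\mathbb E[Z\,\mathbb I_E]$. Add the same inequality for the complement of $E$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we obtain
$$\mathbb EZ\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2.\tag{11}$$

Let $E$ be the event that she spends at most $B/2$ on arm $a$. On $\nu$, its complement loses at least $\Delta_aB/2$, so $\mathbb P(E)\ge31/32$. On $\nu^a$, every unit of budget not spent on $a$ loses at least $\Delta_a$, so $\mathbb P'(E)\le2e^{-\chi}$. Since $\chi\ge6\ln2$, the right side of (11) is at least $\chi/2$.

A reward $x$ from arm $a$ adds $\delta_a-\eta_a(x-r_a)$ to $\mathcal L$. Here $\delta_a=\mathrm{kl}(r_a,r_a+2c_a\Delta_a)\lesssim\Delta_a^2$, and $\eta_a\lesssim\Delta_a$ is the increase in log-odds. Other arms add nothing. The first sum in $Z$ therefore has mean $\delta_a\mathbb En_{i,a}$, and $D\le\delta_an_a+2\eta_aW_a$. This proves (9).

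For (10), let the others simply follow their policies on $\nu^a$. The relative entropy between the two runs is $\delta_a\sum_s\mathbb En_{s,a}$. By data processing on the same event $E$, it is at least $\chi/2$. □

A buyer could use the published counts to seek out batches with unusually large $W_a$. The next lemma limits this advantage. Put $u_a=1/(\Delta_a\sqrt H)$, so that $\sum_{a\ne a^*}u_a^2=1$. For each batch, let $Y=\sum_{a\ne a^*}u_aW_a$.

**Lemma 6:** If agent $i$ makes $b$ purchases in expectation on $\nu$, then
$$\mathbb E\sum_{\text{batches bought by }i}Y\le b\sqrt{\lambda\omega}+3R .$$

*Proof:* Give each batch a fresh infinite reward sequence for each arm, with centered partial sums $S_a(n)$. Put $\beta=\frac12\sqrt{\lambda/\omega}$ and
$$\zeta_a=\frac{8\beta}{u_a^2}\sup_{n\ge0}\big(u_a|S_a(n)|-\beta n\big),\qquad\zeta=\sum_{a\ne a^*}u_a^2\zeta_a .$$
By Hoeffding's lemma, $\exp(\pm tS_a(n)-t^2n/8)$ is a supermartingale. Ville's inequality with $t=8\beta/u_a$ gives $\mathbb P(\zeta_a>x)\le2e^{-x}$, so $\mathbb Ee^{\zeta_a/2}\le3$. By convexity, $\mathbb Ee^{\zeta/2}\le3$, and hence $\mathbb P(\zeta>2\lambda)\le3e^{-\lambda}$.

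Since $\sum_an_a\le\omega$, we have $Y\le\beta\omega+\zeta/(8\beta)$. This is at most $\sqrt{\lambda\omega}$ when $\zeta\le2\lambda$. Moreover, $Y\le\omega$ always, and $Y=0$ unless the batch contains a suboptimal pull.

Whether it contains one is determined by the past, the seeds and the reward sequence of $a^*$, so this event is independent of $\zeta$. The expected number of such batches, over all agents, is at most $NR/\Delta_{\min}$. The batches with $\zeta>2\lambda$ therefore contribute at most $3\omega e^{-\lambda}NR/\Delta_{\min}=3R$. □

**Theorem 2:** In the setting of Section IV-A,
$$R\gtrsim\Big(\frac GN+\gamma\,\Psi(\lambda^{-1/2})\Big)\ln\frac{\Delta_{\min}B}{\bar R}.$$
If agent $i$ never buys, then $R_i\gtrsim G\ln(\Delta_{\min}B/\bar R)$ for every $N$.

*Proof:* Divide (10) by $\Delta_a$ and sum over $a$. This gives $G\chi\lesssim NR$.

Next divide (9) by $\Delta_a$, use $W_a\le n_a$, and sum. This gives $G\chi\lesssim R_i+\omega b$, which proves the last claim. Since $\gamma b\le R$ and $\gamma<1$, it also gives $R\gtrsim\gamma G\chi/\omega$.

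Finally divide (9) by $\Delta_a^2$ and sum. We have $\sum_{a\ne a^*}\mathbb En_{i,a}\le R/\Delta_{\min}\le R\sqrt H$. By Lemma 6,
$$H\chi\lesssim R\sqrt H+\omega b+\sqrt H\big(b\sqrt{\lambda\omega}+3R\big)\lesssim\frac R\gamma\big(\omega+\sqrt{\lambda\omega H}\big).$$
Hence $R\gtrsim\gamma\chi\min\{H/\omega,\sqrt{H/(\lambda\omega)}\}$. Averaging the three lower bounds on $R$ completes the proof. □

Fix the instance and let $B\to\infty$. Even the weak safeguard $\bar R\le B^\varphi$, with $\varphi<1$ fixed, gives $\chi\ge(1-\varphi-o(1))\ln B$. Theorem 2 then matches (5), except for a factor of at most $\lambda^{3/2}$ on the square-root term. When $H\le\omega/\lambda$, the two bounds agree up to a constant.

**Corollary 1:** Let costs be one and let $B$ be an integer. Suppose that each agent's policy guarantees regret at most $h\sqrt{AB}$ on every instance under arbitrary behavior of the others, where $h\ge1$ and $h\sqrt{AB}\le B/(256\sqrt\omega)$. Then on some instance, when all agents follow their policies,
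$$\max_sR_s\gtrsim\sqrt{\frac{AB}N}+\frac ph\Big(\sqrt{\frac B{\omega\Lambda}}+\frac{\sqrt{AB}}\omega\Big).$$

*Proof:* Take $r_{a^*}=1/2$ and let every other arm have gap $\Delta=64h\sqrt{A/B}\le1/(4\sqrt\omega)$. Then $\chi=\ln64$, $\gamma=p/2$, $H\ge\omega$ and $1\le\lambda\lesssim\Lambda$. Theorem 2 gives the terms containing $p$.

For the first term, recall that any learner making $n\ge A$ pulls has regret $\Omega(\sqrt{An})$ on some Bernoulli instance [9]. One learner can simulate all agents and then pull arbitrary arms until she has made $NB$ pulls. By (1), her regret is at most $\sum_sR_s$. Choose whichever of the two instances gives the larger bound. □

Algorithm 1 meets these assumptions with $h=O(\sqrt\Lambda)$ once $B\ge C_1T$. Thus (6) is minimax optimal, up to logarithmic factors, among policies that retain the single-agent worst-case guarantee.

## V. Related Work

We first review the bandit models closest to ours. The TMA²B model and its regret measure are due to Gao et al. [1]. Budgeted single-agent bandits were analyzed in [2], and [3] obtained the optimal asymptotic constant. The works [4], [5] achieved individual regret of order $(G/N)\ln B$ for unit costs with free, truthful messages. Vial et al. [10] allowed $m$ malicious agents alongside $n$ honest ones and obtained regret of order $(m+A/n)\ln B/\Delta$ from unverified recommendations. Additional or paid observations were studied in [6], [11], and verification of corrupted rewards in [12], [13]. In those four works, an acquired observation serves as a clean sample. Here a purchase tests a prior claim about a whole batch, which produces the $\sqrt{H/\omega}$ term.

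Several of our tools have earlier sources. Checking about $\eta^{-2}$ reported values with about $\eta^{-1}$ spot checks is an idea from approximate proof checking [14] and PAC verification [15]. Christ et al. [16] studied verification of bandit strategies by a verifier who queries the arms herself. Communication through arm pulls appears in [17], [18]. Lemma 2 adapts one-bit mean estimation with a nonuniform allocation of thresholds [19]. Lemma 5 extends the change-of-measure method of [20], [21], and Lemma 4 is an online relative of maximal agreement couplings [22]. To our knowledge, the audited count protocol and the resulting upper and lower regret bounds are new.

## VI. Conclusion

We showed that trading in TMA²B lowers each agent's regret, payments included, without requiring her to trust the sellers. The optimal regret is a shared exploration cost plus an auditing cost, and we determined both up to logarithmic factors.

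The results are theoretical, and we did not optimize the constants or the dependence on $\kappa$. The speed-up assumes a group that enters together and follows the protocol. One deviating agent can force the others back to the single-agent rate, and we do not claim that following the protocol is an equilibrium. Retaining part of the speed-up under deviations and closing the logarithmic gap remain open.

## References

[1] G. Gao, H. Huang, J. Wu, S. Huang, and Y. Du, "You can trade your experience in distributed multi-agent multi-armed bandits," in *IEEE/ACM IWQoS*, 2023.

[2] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings, "Knapsack based optimal policies for budget-limited multi-armed bandits," in *AAAI*, 2012.

[3] A. Luedtke, E. Kaufmann, and A. Chambaz, "Asymptotically optimal algorithms for budgeted multiple play bandits," *Machine Learning*, 2019.

[4] X. Wang et al., "Achieving near-optimal individual regret and low communications in multi-agent bandits," in *ICLR*, 2023.

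[5] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, and D. Towsley, "Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs," arXiv:2308.04314, 2023.

[6] D. Yun, A. Proutiere, S. Ahn, J. Shin, and Y. Yi, "Multi-armed bandit with additional observations," *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[7] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[8] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[10] D. Vial, S. Shakkottai, and R. Srikant, "Robust multi-agent multi-armed bandits," arXiv:2007.03812, 2020.

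[11] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *ICML*, 2014.

[12] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," arXiv:2102.07711, 2021.

[13] M. Shi, "Communication-corruption coupling and verification in cooperative multi-objective bandits," arXiv:2601.11924, 2026.

[14] F. Ergün, R. Kumar, and R. Rubinfeld, "Fast approximate probabilistically checkable proofs," *Information and Computation*, 2004.

[15] S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff, "Interactive proofs for verifying machine learning," in *ITCS*, 2021.

[16] M. Christ, D. Reichman, and J. Shafer, "Protocols for verifying smooth strategies in bandits and games," arXiv preprint, 2025.

[17] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

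[18] D. Feng, R. Parada, L. Jiang, S. Yi, and W. Chang, "Robust multi-agent bandits with heavy-tailed rewards and information asymmetry," arXiv:2608.10529, 2026.

[19] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[20] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[21] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, 2019.

[22] P. A. Ernst, W. S. Kendall, G. O. Roberts, and J. S. Rosenthal, "MEXIT: Maximal un-coupling times for stochastic processes," *Stochastic Processes and their Applications*, 2019.
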